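# A Short Proof of the Regret Bound for Reinforcement Learning with Action-Triggered Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryabchenko and Mou proved a regret bound for ST-LSVI-UCB, an optimistic algorithm for linear MDPs in which each action reveals the next state only with some probability. We give a short, self-contained proof of their theorem for the same algorithm and parameters. The proof has three lemmas, and the only concentration result it imports is Hoeffding's lemma. One scalar union bound controls all the regressions. One supermartingale, built from the inverse determinant of the design matrix, controls all the exploration bonuses. The conclusion is also stronger. With $K$ episodes, feature dimension $d$ and discount factor $\gamma$, the regret is $\widetilde O(\sqrt{Kd^3(1-\gamma)^{-3}})$ whenever the feature error is at most $\sqrt{d(1-\gamma)/K}$. The original bound reaches this rate only for errors of order $1/K$.

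## 1 Introduction

In many Reinforcement Learning (RL) problems, the agent's own actions determine when it gets to see the state. Ryabchenko and Mou [RM25] model this by Action-Triggered Sporadically Traceable Markov Decision Processes (ATST-MDPs). An action $a$ reveals the next state with probability $\beta(a)$, an event called a *data-burst*. Between data-bursts the agent follows a sequence of actions chosen in advance. Their main theorem [RM25, Theorem 4.1] bounds the regret of the algorithm ST-LSVI-UCB when the underlying MDP is linear and an estimate of a certain action-sequence feature map is available.

The proof has to handle inexact features, episodes of unbounded length, and a design matrix that stays frozen while a whole episode of data arrives. In [RM25, Appendix D] this takes thirteen auxiliary statements, in addition to the linearity results proved earlier in that paper. We show that most of them can be avoided, for three reasons.

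1. **Each regression can be compared with its own population target.** Feature error and reward truncation then form one small bias, and no policy enters the regression analysis.
2. **The test direction can be discretized together with the value-function.** The value-function already has $O(d^2)$ parameters, so $2d$ more cost only a constant factor. A scalar inequality then suffices.
3. **Regret is a sum of conditional expectations, and can be bounded in that form.** The expected bonus of an episode is controlled by the expected relative drop of $1/\det\Lambda$, where $\Lambda$ is the design matrix. Since $1/\det\Lambda$ cannot become very small, these expected drops have a small sum.

**Related work.** The only earlier proof of the theorem that we know is that of [RM25]. It adapts the fixed-horizon analysis of Jin et al. [Jin+19], for which see also [NP20; FR23]. We keep two ideas from that analysis: optimism by backward induction, and a union bound over parametrized value-functions. Applying a scalar inequality on a net is a standard way to analyze least squares (e.g., [RV13]). The episode-level determinant inequality that we use appears in Kakade et al. [Kak+20]. Appendix A gives further attributions.

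**Contributions and organization:**

- Section 2 describes the model in terms of the segments between observations.
- Section 3 writes the feature map of [RM25] as a single series, from which linearity follows directly.
- Section 4 states the algorithm and the regret bound, and compares the two proofs. The complete proof is in Appendices B and C.

## 2 Problem Setting

### 2.1 Preliminaries and Notation

An ATST-MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $\mathbb P$, a reward function $r:\mathcal S\times\mathcal A\to[0,1]$, a discount factor $\gamma\in(0,1)$, and data-burst probabilities $\beta:\mathcal A\to[0,1]$. We write $L=(1-\gamma)^{-1}$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_\Lambda^2=x^\top\Lambda x$. All functions, policies and tie-breaking rules are taken to be measurable.

**Assumption 2.1 (Linear MDP).** There are $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, $\theta\in\mathbb R^d$ and a vector $\mu$ of $d$ finite signed measures such that
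$$\mathbb P(\cdot\mid s,a)=\langle\phi(s,a),\mu(\cdot)\rangle,\qquad r(s,a)=\langle\phi(s,a),\theta\rangle,$$
with $\|\phi(s,a)\|\le1$, $\|\theta\|\le\sqrt d$ and $\||\mu|(\mathcal S)\|\le\sqrt d$.

### 2.2 Segments and Value-Functions

Having observed a state $s_1=s$, the agent commits to a sequence $\boldsymbol a=(a_1,a_2,\dots)\in\mathcal A^{\mathbb N}$. In round $t$ it earns $r(s_t,a_t)$, and the hidden state moves to $s_{t+1}\sim\mathbb P(\cdot\mid s_t,a_t)$. The episode then ends with probability $1-\gamma$. If it does not end, a data-burst occurs with probability $\beta(a_t)$.

Let $T$ be the first round in which either event occurs. We call rounds $1,\dots,T$ a *segment*. At its end the agent observes $R=\sum_{t\le T}r(s_t,a_t)$ and a state $s'$. This state is $s_{T+1}$ after a data-burst, and an absorbing state $\varnothing$ after termination. Thus
$$q_t:=\Pr(T\ge t)=\gamma^{t-1}\prod_{i<t}(1-\beta(a_i))\le\gamma^{t-1},\qquad \Pr(s'\ne\varnothing)\le\gamma. \tag{1}$$

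Every function $V$ on $\mathcal S$ is extended by $V(\varnothing)=0$. For bounded $V$, define the backup
$$\mathbb BV(s,\boldsymbol a)=\mathbb E[R+V(s')\mid s,\boldsymbol a].$$

A deterministic policy receives no information during a segment. A *burst-dependent policy* is therefore a sequence $\pi=(\pi_u)_{u\ge1}$ of maps $\pi_u:\mathcal S\to\mathcal A^{\mathbb N}$, where $\pi_u$ is used in the $u$-th segment. Let $V_u^\pi(s)\in[0,L]$ be its expected remaining reward when segment $u$ starts at $s$. The Markov property gives
$$V^\pi_u(s)=\mathbb BV^\pi_{u+1}(s,\pi_u(s)). \tag{2}$$
Put $V^*=\sup_\pi V_1^\pi$. The supremum includes the optimal augmented policy, which is the benchmark in [RM25].

## 3 Linear ATST-MDPs

Let $M(a)=\int\mu(ds)\,\phi(s,a)^\top$. For a pair $(s,\boldsymbol a)$, put $\phi_t^\top=\phi(s,a_1)^\top M(a_2)\cdots M(a_t)$. The *action-sequence feature map* is
$$\psi(s,\boldsymbol a)=\frac12\sum_{t\ge1}q_t\begin{bmatrix}(1-\gamma)\,\phi_t\\ \gamma\beta(a_t)\,\phi_t\end{bmatrix}\in\mathbb R^{2d}. \tag{3}$$
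This is the map defined in [RM25, Eqs. (2)–(3)], with the matrix series multiplied out.

**Lemma 3.1 (Linearity of backups).** *For $V:\mathcal S\to[-L,L]$, let $w_V=2\begin{bmatrix}L\theta\\ \int V\,d\mu\end{bmatrix}$. Then $\mathbb BV=\langle\psi,w_V\rangle$ and $\|w_V\|\le3L\sqrt d$.*

The proof is in Appendix B. The learner has only an estimate of $\psi$, in the following sense.

**Definition 3.2 ([RM25]).** A map $\hat\psi:\mathcal S\times\mathcal A^{\mathbb N}\to\mathbb R^{2d}$ is *$\epsilon$-admissible* if $\|\hat\psi-\psi\|\le\epsilon$ and $\|\hat\psi\|\le1$ everywhere, and each $\hat\psi(s,\cdot)$ is continuous in the product topology.

Since $\mathcal A^{\mathbb N}$ is compact, the maxima over $\boldsymbol a$ below are attained. We set $\hat\psi(\varnothing,\cdot)=0$.

## 4 Episodic Learning with Geometric Horizons

There are $K$ episodes. In episode $k$ the agent chooses a policy $\pi^k$, and an adversary, who may use the past, chooses the initial state $s_1^k$. The regret is
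$$\mathcal R_K=\sum_{k=1}^K\big(V^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

### 4.1 Algorithm

Write $(s^k_u,\boldsymbol a^k_u,R^k_u,s^k_{u+1})$ for the $u$-th segment of episode $k$, and put $x^k_u=\hat\psi(s^k_u,\boldsymbol a^k_u)$. The algorithm stores the first $H$ segments of each episode.

We pad shorter episodes with dummy segments from $\varnothing$ to $\varnothing$ that have zero reward. Their features vanish, so the algorithm is unchanged. We number the stored segments chronologically by $\tau=(k-1)H+u$, and also write them as $(s^\tau,\boldsymbol a^\tau,R^\tau,s^\tau_+)$, with feature $x^\tau$. Define
$$\Lambda^k=I+\sum_{\tau\le(k-1)H}x^\tau(x^\tau)^\top,\qquad y^\tau(V)=\min\{R^\tau,H\}+V(s^\tau_+),$$
$$\hat w^k(V)=(\Lambda^k)^{-1}\sum_{\tau\le(k-1)H}x^\tau y^\tau(V).$$

**Algorithm 1 (ST-LSVI-UCB [RM25], with $\lambda=1$).** In episode $k$:

1. Set $V^k_H=L$ on $\mathcal S$.
2. For $u=H-1,\dots,1$, set $w^k_u=\hat w^k(V^k_{u+1})$ and
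$$Q^k_u=\langle\hat\psi,w^k_u\rangle+\rho\|\hat\psi\|_{(\Lambda^k)^{-1}},\qquad V^k_u(s)=\max_{\boldsymbol a}\min\{L,Q^k_u(s,\boldsymbol a)\}.$$
3. Play $\pi^k$, where $\pi^k_u(s)$ attains this maximum for $u<H$ and is arbitrary for $u\ge H$.

The function $\min\{L,Q_u^k\}$ is denoted $K^k_u$ in [RM25].

### 4.2 Theoretical Guarantees

For $p\in(0,1)$ we use the parameters of [RM25]:
$$H=\lceil L\log(KL)\rceil+1,\qquad \iota=\log(2dKH/p),\qquad \rho=c\,dH\sqrt\iota .$$

**Theorem 4.1 (Regret of ST-LSVI-UCB).** *Let Assumption 2.1 hold, let $c\ge24$, and let $\hat\psi$ be $\epsilon$-admissible with $\epsilon\le\sqrt{d(1-\gamma)/K}$. With probability at least $1-p$, Algorithm 1 satisfies*
$$\mathcal R_K\le 8c\,\iota\sqrt{d^3H^3K}.$$

Theorem 4.1 of [RM25] assumes $\epsilon\le\sqrt{(1-\gamma)/K}$. For some absolute constant $c$, it gives the bound
$$\widetilde O\Big(\sqrt{d^3K(1-\gamma)^{-3}\iota^2}+d^2(1-\gamma)^{-2}\iota+\epsilon\sqrt{d^2K^3(1-\gamma)^{-5}\iota}\Big),$$
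where $\widetilde O$ hides logarithmic factors that do not involve $p$. Since $H\le L(\log(KL)+2)$, our bound with $c=24$ is the first of these three terms. It therefore implies the original theorem in full. Removing the third term matters, because that term is linear in $K$ at $\epsilon=\sqrt{(1-\gamma)/K}$.

The table shows what happens to each part of the earlier proof.

| In [RM25] | Here |
|---|---|
| Linearity through beliefs on augmented states | One expectation over a segment (Lemma 3.1) |
| Self-normalized vector inequality, its uniform version, and a covering-number lemma | Hoeffding's lemma on one grid (Lemma C.1) |
| Six-term error decomposition relative to a policy | One identity: noise, bias and regularization |
| A priori bound on the weights | Read off from the confidence bound |
| Elliptical potential lemma, determinant doubling, and Azuma's inequality for the regret | One supermartingale (Lemma C.2) |
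| Chernoff bound on the number of long episodes | Not needed |

## 5 Discussion and Future Work

The weaker requirement on $\epsilon$ reduces the data needed to estimate the features. Combine Theorem 4.1 with [RM25, Corollary 3.7], and suppress the dependence on the sampling distribution. Then $\widetilde O(Kd^2(1-\gamma)^{-3})$ off-policy samples suffice for the $\sqrt K$ rate, in place of $\widetilde O(K^2d^3(1-\gamma)^{-4})$. That corollary plays no role in our proof.

The proof still takes a union bound over $O(d^2)$ parameters, which is why $\rho$ is proportional to $d$. In fully observed linear MDPs, a variance-weighted algorithm improves the regret by a factor of $\sqrt d$ [He+22]. We do not address whether this carries over to action-triggered observations. We also leave aside the computational cost of maximizing over action-sequences.

## References

- [APS11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. "Improved Algorithms for Linear Stochastic Bandits". *NeurIPS*. 2011.
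- [FR23] D. J. Foster and A. Rakhlin. *Foundations of Reinforcement Learning and Interactive Decision Making*. arXiv:2312.16730.
- [Fre73] D. Freedman. "Another Note on the Borel–Cantelli Lemma and the Strong Law, with the Poisson Approximation as a By-product". In: *Annals of Probability* 1 (1973), pp. 910–925.
- [He+22] J. He, H. Zhao, D. Zhou, and Q. Gu. *Nearly Minimax Optimal Reinforcement Learning for Linear Markov Decision Processes*. arXiv:2212.06132.
- [Hoe63] W. Hoeffding. "Probability Inequalities for Sums of Bounded Random Variables". In: *Journal of the American Statistical Association* 58 (1963), pp. 13–30.
- [Jin+19] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. *Provably Efficient Reinforcement Learning with Linear Function Approximation*. arXiv:1907.05388.
- [Kak+20] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. *Information Theoretic Regret Bounds for Online Nonlinear Control*. arXiv:2006.12466.
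- [Liu+26] F. Liu, S. Wang, G. Dalal, S. Mannor, and Y. Du. *Reinforcement Learning with Segment Reward Feedback under Linear Function Approximation*. arXiv:2610.08271.
- [NP20] G. Neu and C. Pike-Burke. *A Unifying View of Optimism in Episodic Reinforcement Learning*. arXiv:2007.01891.
- [RM25] A. Ryabchenko and W. Mou. *Reinforcement Learning with Action-Triggered Observations*. arXiv:2510.02149. Our numbering and comparisons refer to the version in which the algorithm is named ST-LSVI-UCB. A revision renames it ATST-LSVI-UCB and states the same leading rate.
- [RV13] D. Russo and B. Van Roy. "Eluder Dimension and the Sample Complexity of Optimistic Exploration". *NeurIPS*. 2013.
- [Via+21] D. Vial, A. Parulekar, S. Shakkottai, and R. Srikant. *Improved Algorithms for Misspecified Linear Markov Decision Processes*. arXiv:2109.05546.
- [Zan+20] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. "Learning Near Optimal Policies with Low Inherent Bellman Error". *ICML*. 2020.

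## A Additional Related Work

**Misspecification and rounding.** Treating model error as a bias in the regression goes back at least to [Jin+19]. The Cauchy–Schwarz estimate that we use for this bias is the projection bound of [Zan+20]. Vial et al. [Via+21] round parameters inside their algorithm to obtain a finite class of value-functions. We round only in the analysis.

**Potential arguments.** The usual elliptical potential lemma [APS11] is a pathwise statement about rank-one updates. Kakade et al. [Kak+20] treat a whole episode at once, using $\det(I+W)\ge1+\operatorname{tr}W$ for $W\succeq0$. Comparing bounded increments with their conditional means through an exponential supermartingale is classical [Fre73]. Lemma C.2 combines these two ideas, with increments chosen so that the product telescopes.

**Aggregated rewards.** Liu et al. [Liu+26] study linear MDPs in which rewards are reported once per segment. All states are observed in their model, and their algorithms are different.

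## B Linear ATST-MDPs: Proofs

**Proof of Lemma 3.1.** Fix $(s,\boldsymbol a)$, and let the hidden chain $(s_t)$ run forever under $\boldsymbol a$. Assumption 2.1 gives
$$\mathbb E[\phi(s_{t+1},a_{t+1})^\top\mid s_t]=\phi(s_t,a_t)^\top M(a_{t+1}),$$
so $\phi_t=\mathbb E\,\phi(s_t,a_t)$. In particular $\|\phi_t\|\le1$, and (3) converges absolutely.

Because $\boldsymbol a$ is fixed, the coins that decide termination and data-bursts are independent of the chain. Round $t$ is played with probability $q_t$, and it ends the segment by a data-burst with probability $q_t\gamma\beta(a_t)$. Hence
$$\mathbb BV(s,\boldsymbol a)=\sum_{t\ge1}q_t\Big(\langle\phi_t,\theta\rangle+\gamma\beta(a_t)\big\langle\phi_t,\textstyle\int V\,d\mu\big\rangle\Big)=\langle\psi(s,\boldsymbol a),w_V\rangle .$$
Both $L\theta$ and $\int V\,d\mu$ have norm at most $L\sqrt d$. So $\|w_V\|\le2\sqrt2\,L\sqrt d\le3L\sqrt d$. ∎

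## C Episodic Learning: Proofs

Put $N=KH$. The claim of Theorem 4.1 is then $\mathcal R_K\le8\rho\sqrt{d\iota N}$. From $\log L\ge1-1/L$, $\gamma\le e^{-1/L}$ and $H\ge2$, we get
$$L\le H,\qquad L\gamma^{H-1}\le1/K,\qquad \iota\ge1,\qquad e^{\iota}\ge2N/p. \tag{4}$$

If $N\le\rho^2$, then $\mathcal R_K\le KL\le N\le\rho\sqrt N$, and the theorem holds. **For the rest of this appendix we assume $N>\rho^2$.** In particular $N\ge24\rho\ge24^2dH$.

Both sources of bias are measured by the single number
$$\zeta=4dH/\sqrt N\le1 .$$
Let $|V|\le L$. By Lemma 3.1, replacing $\psi$ with $\hat\psi$ changes $\langle\psi,w_V\rangle$ by at most $3\epsilon L\sqrt d\le3d\sqrt{L/K}\le\frac34\zeta$. By (1) and (4), truncating $R$ at $H$ changes its mean by at most $\mathbb E(T-H)_+=\sum_{t>H}q_t\le1/K\le\frac14\zeta$. Therefore
$$\big|\mathbb BV-\langle\hat\psi,w_V\rangle\big|\le\zeta,\qquad \big|\mathbb E[y^\tau(V)\mid s^\tau,\boldsymbol a^\tau]-\langle x^\tau,w_V\rangle\big|\le\zeta. \tag{5}$$
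Here and below, $\mathbb E[\,\cdot\mid s^\tau,\boldsymbol a^\tau]$ integrates over one segment with the function $V$ held fixed.

### C.1 Two Technical Lemmas

Let $\mathcal V$ be the class of functions
$$V_{b,w,G}(s)=\operatorname{clip}_{[-L,L]}\Big(b+\max_{\boldsymbol a}\big\{\langle\hat\psi(s,\boldsymbol a),w\rangle+\|G\hat\psi(s,\boldsymbol a)\|\big\}\Big),\qquad s\in\mathcal S,$$
where all entries of $b\in\mathbb R$, $w\in\mathbb R^{2d}$ and $G\in\mathbb R^{2d\times2d}$ lie in $[-2\rho,2\rho]$.

**Lemma C.1 (Regression).** *With probability at least $1-p/2$, for all $k\le K$ and all $V\in\mathcal V$,*
$$\|\hat w^k(V)-w_V\|_{\Lambda^k}\le\rho .$$

Let $\mathbb E_k$ denote expectation given everything up to and including the choice of $s_1^k$.

**Lemma C.2 (Expected bonuses).** *Let $X_k=\sum_{u=1}^H\|x^k_u\|_{(\Lambda^k)^{-1}}$. With probability at least $1-p/2$,*
$$\sum_{k=1}^K\mathbb E_kX_k\le2\sqrt{3d\iota N}.$$

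The lemmas are proved in Sections C.3 and C.4.

### C.2 Proof of Theorem 4.1

With probability at least $1-p$, the conclusions of both lemmas hold. Fix such an outcome and an episode $k$.

**Optimism.** We show by backward induction on $u\le H$ that
$$V^k_u\in\mathcal V\qquad\text{and}\qquad V^k_u\ge V^\pi_u-L\zeta\quad\text{for every policy }\pi. \tag{6}$$
This holds for $V_H^k=V_{L,0,0}$. Suppose it holds for $u+1$. Apply Lemma C.1 to $V^k_{u+1}$. Together with Cauchy–Schwarz and (5), it gives
$$-\zeta\le Q^k_u-\mathbb BV^k_{u+1}\le\zeta+2\rho\|\hat\psi\|_{(\Lambda^k)^{-1}}. \tag{7}$$
By the left inequality, the induction hypothesis, (1) and (2),
$$Q^k_u(s,\pi_u(s))\ge V^\pi_u(s)-\gamma L\zeta-\zeta=V^\pi_u(s)-L\zeta .$$
Since also $L\ge V_u^\pi(s)$, the inequality in (6) follows.

That inequality implies $V^k_u\ge-L$, so clipping from below has no effect. Thus $V^k_u=V_{0,w,G}$ with $w=w_u^k$ and $G=\rho(\Lambda^k)^{-1/2}$. As $\Lambda^k\succeq I$, the entries of $G$ are at most $\rho$ in absolute value, and Lemma C.1 gives $\|w^k_u\|\le\rho+3L\sqrt d\le2\rho$. So $V_u^k\in\mathcal V$, which completes the induction.

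**Regret of one episode.** Let $\Delta_u=V^k_u-V^{\pi^k}_u$. For $u<H$ and $\boldsymbol a=\pi^k_u(s)$, we have $V^k_u(s)\le Q^k_u(s,\boldsymbol a)$. So (2) and the right inequality in (7) give
$$\Delta_u(s)\le\zeta+2\rho\|\hat\psi(s,\boldsymbol a)\|_{(\Lambda^k)^{-1}}+\mathbb E[\Delta_{u+1}(s')\mid s,\boldsymbol a].$$
This holds at every state, trivially so at $\varnothing$, and all the functions in it are determined before episode $k$ is played. We may therefore iterate it under the law of that episode.

The final term is $\mathbb E_k\Delta_H(s^k_H)\le L\gamma^{H-1}\le1/K$, by (1) and (4). Combining this with (6) for $u=1$, we obtain
$$V^*(s^k_1)-V_1^{\pi^k}(s^k_1)\le L\zeta+\Delta_1(s_1^k)\le2\rho\,\mathbb E_kX_k+2H\zeta+1/K .$$

**Summation.** We have $2N\zeta+1=8dH\sqrt N+1\le\rho\sqrt N$. So Lemma C.2 yields
$$\mathcal R_K\le4\sqrt3\,\rho\sqrt{d\iota N}+\rho\sqrt N\le8\rho\sqrt{d\iota N}.\qquad∎$$

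### C.3 Proof of Lemma C.1

We use Hoeffding's lemma [Hoe63]: *if $\eta$ has mean zero and takes values in an interval of length $\ell$, then $\mathbb Ee^{\kappa\eta}\le e^{\kappa^2\ell^2/8}$ for all real $\kappa$.*

All sums below run over $\tau\le(k-1)H$. Define the noise
$$\eta^\tau(V)=y^\tau(V)-\mathbb E[y^\tau(V)\mid s^\tau,\boldsymbol a^\tau].$$
Fix $V\in\mathcal V$ and condition on the history up to the choice of $(s^\tau,\boldsymbol a^\tau)$. Then $\eta^\tau(V)$ has mean zero and lies in an interval of length $H+2L\le3H$. In addition, $|\eta^\tau(V)|\le3H$ and $|\eta^\tau(V)-\eta^\tau(V')|\le2\|V-V'\|_\infty$ for all $V,V'\in\mathcal V$.

**One direction and one function.** Fix $k$, $z\in\mathbb R^{2d}$ and $V\in\mathcal V$, and put $\alpha_\tau=\langle z,x^\tau\rangle$. Applying Hoeffding's lemma conditionally, one segment at a time, gives
$$\mathbb E\exp\Big(\kappa\sum\alpha_\tau\eta^\tau(V)-\tfrac98\kappa^2H^2\sum\alpha_\tau^2\Big)\le1 .$$
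Take $\kappa=4d\sqrt\iota/H$. On the event
$$\sum\alpha_\tau^2\le2\quad\text{and}\quad\sum\alpha_\tau\eta^\tau(V)\ge16\,dH\sqrt\iota, \tag{8}$$
the exponent is at least $(64-36)d^2\iota$. By Markov's inequality, (8) has probability at most $e^{-28d^2\iota}$.

**The grid.** Consider the tuples $(z,b,w,G)$ whose entries are multiples of $N^{-2}$ in $[-2\rho,2\rho]$. A tuple has $(2d+1)^2\le9d^2$ entries, and each entry takes at most $4\rho N^2+1\le N^3\le e^{3\iota}$ values. So there are at most $e^{27d^2\iota}$ tuples. Outside an event of probability at most $Ke^{-d^2\iota}\le p/2$, (8) fails for every $k$ and every grid pair $(z,V_{b,w,G})$. Assume this from now on.

**Rounding.** Take any $V\in\mathcal V$ and any $z$ with $\|z\|_{\Lambda^k}=1$, that is, $\|z\|^2+\sum\alpha_\tau^2=1$. Round the entries of $z$ and the parameters of $V$ toward zero onto the grid. Call the results $z'$ and $V'$, and put $\alpha'_\tau=\langle z',x^\tau\rangle$.

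Then $|\alpha_\tau|,|\alpha'_\tau|\le1$ and $|\alpha_\tau-\alpha'_\tau|\le2d/N^2$. Maxima and clipping are $1$-Lipschitz, so $\|V-V'\|_\infty\le(1+\sqrt{2d}+2d)/N^2\le5d/N^2$. It follows that $\sum(\alpha'_\tau)^2\le1+4d/N\le2$. Since (8) fails for $(z',V')$,
$$\sum\alpha_\tau\eta^\tau(V)\le\sum\alpha'_\tau\eta^\tau(V')+\frac{6dH+10d}{N}\le17\,dH\sqrt\iota .$$

**Conclusion.** Use the definition of $\hat w^k$, then (5) and $\sum|\alpha_\tau|\le\sqrt N$:
$$\begin{aligned}z^\top\Lambda^k\big(\hat w^k(V)-w_V\big)&=\sum\alpha_\tau\big(y^\tau(V)-\langle x^\tau,w_V\rangle\big)-\langle z,w_V\rangle\\&\le\sum\alpha_\tau\eta^\tau(V)+\zeta\sqrt N+\|w_V\|\\&\le(17+4+3)\,dH\sqrt\iota\le\rho .\end{aligned}$$
The supremum of the left side over $\|z\|_{\Lambda^k}=1$ is $\|\hat w^k(V)-w_V\|_{\Lambda^k}$. ∎

### C.4 Proof of Lemma C.2

Define the relative drop of the inverse determinant and its conditional mean:
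$$Z_k=1-\frac{\det\Lambda^k}{\det\Lambda^{k+1}}\in[0,1),\qquad m_k=\mathbb E_kZ_k .$$

**The expected drops have a small sum.** We have $\mathbb E_k[e^{m_k}(1-Z_k)]=e^{m_k}(1-m_k)\le1$. So the partial products of the factors $e^{m_k}(1-Z_k)$ form a supermartingale. The determinants telescope and $\Lambda^1=I$, which gives
$$\mathbb E\left[\frac{\exp(\sum_{k\le K}m_k)}{\det\Lambda^{K+1}}\right]\le1 .$$
The bound $\det\Lambda^{K+1}\le(1+N)^{2d}\le e^{2d\iota}$ always holds. By Markov's inequality, with probability at least $1-e^{-d\iota}\ge1-p/2$,
$$\sum_{k\le K}m_k\le3d\iota. \tag{9}$$

**The drop controls the bonus.** Let $v_u=(\Lambda^k)^{-1/2}x^k_u$ and $Y=\sum_{u\le H}\|v_u\|^2$, so that $X_k=\sum_{u\le H}\|v_u\|$. The matrix $\sum_uv_uv_u^\top$ has nonnegative eigenvalues with sum $Y$. Hence
$$\frac1{1-Z_k}=\det\Big(I+\sum_uv_uv_u^\top\Big)\ge1+Y,\qquad\text{that is,}\qquad Y\le Z_k(1+Y).$$
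Cauchy–Schwarz gives $X_k^2\le HY$, and $\|v_u\|\le1$ gives $Y\le X_k$. Therefore $X_k^2\le HZ_k(1+X_k)$. Solving this quadratic inequality,
$$X_k\le\sqrt{HZ_k}+HZ_k .$$

Now take conditional expectations and sum over $k$. By Jensen's inequality, Cauchy–Schwarz and (9),
$$\sum_k\mathbb E_kX_k\le\sum_k\big(\sqrt{Hm_k}+Hm_k\big)\le\sqrt{3d\iota N}+3d\iota H\le2\sqrt{3d\iota N}.$$
The last step uses $3d\iota H^2\le\rho^2<N$. ∎
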